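\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Exp}[1]{\mathbf{E}\left[#1\right]}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Extrapolated projection methods for convex feasibility problems:\\
last iterate rates and lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard way to look for a common point of many convex sets is to average
the projections onto $N$ sampled sets and extrapolate along the result.
Necoara, Richt\'arik and Patrascu showed that a constant $\gamma$ attached to
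the sets permits every stepsize $\alpha<2/\gamma_N$, where
$\gamma_N=\gamma+(1-\gamma)/N$. With no regularity assumption, the average of
the first $k$ iterates then has mean squared distance $O(1/k)$ to a random
set. We determine when this averaging can be dropped, for constant stepsizes,
$0<\gamma<1$, and in the worst case over all dimensions. For every $N$, the
last iterate keeps the rate $1/k$ up to logarithms if and only if
$\alpha\le2$. For the full batch method with $2<\alpha<2/\gamma$, its error
has the exact order $k^{-(2-\alpha\gamma)/(2-2\gamma)}$. This order is attained
by $2\lceil1/\gamma\rceil$ polyhedral cones whose dimension grows with $k$. For
finite $N$ and $\alpha>2$ we locate the exponent within a factor
$1-\alpha/(2N)$. At the stepsize $1/\gamma_N>2$, which optimizes the known
bound, the exponent tends to $1$ as $N\gamma\to0$, and to $1/2$ as
$\gamma\to0$ and $N\gamma\to\infty$.
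\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

The \emph{convex feasibility problem} asks for a point that lies in every
member of a family of closed convex sets. It covers linear equations and
inequalities, as well as many models in tomography and signal recovery
\cite{BauBor,CCCDH}. For large families the usual tools are projection methods,
which work with a few sets at a time. Their parallel versions average several
projections. The averaged displacement can be much shorter than the individual
ones, so it is commonly multiplied by a factor larger than $2$. This
\emph{extrapolation} was developed in \cite{Pierra,Com}, and its practical
benefit is documented in \cite{CCCDH}.

A quantitative theory of extrapolation was given by Necoara, Richt\'arik and
Patrascu \cite{NRP}. They draw a set $\cX_S$ at random, measure infeasibility by
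$F(x)=\frac12\mathbf E[\dist^2_{\cX_S}(x)]$, and introduce a constant
$\gamma\le1$ for which $\|\nabla F\|^2\le2\gamma F$. Their Stochastic Projection
Algorithm (\textbf{SPA}) averages $N$ sampled projections and admits stepsizes
$\alpha<2/\gamma_N$, where $\gamma_N=\gamma+(1-\gamma)/N$. Their analysis
singles out $\alpha=1/\gamma_N$ as the optimal stepsize. For this choice, and
without any regularity of the sets, it gives \cite[Corollary 6]{NRP}:
\begin{equation}\label{eq:nrp}
\Exp{F(\hat x^k)}\le\frac{\gamma_N\,\dist^2_{\cX}(x^0)}{2k},
\qquad \hat x^k=\frac1k\sum_{t=0}^{k-1}x^t ,
\end{equation}
where $\cX$ is the intersection. In \cite{NRP} the number $\gamma$ is
interpreted as a Lipschitz constant of $\nabla F$ along certain segments. If it
were a global Lipschitz constant, as it is for linear equations, then for
$N=\infty$ the bound \eqref{eq:nrp} would also hold for the last iterate $x^k$.
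We ask how much of \eqref{eq:nrp} survives for $x^k$ when the sets are general.

Last iterates are well understood for shorter steps. \textbf{SPA} is the
stochastic gradient method for $1$-smooth convex functions with a common
minimizer. For that method, the rate $O(k^{-(1-\alpha/2)})$ is proved in
\cite{ASSK} for all $\alpha<2$. In \cite{SK} the rate $1/k$ is reached up to
logarithmic factors, in particular for random projections onto convex sets. For
linear equations, the rates $O(k^{-3/4})$ and then $O(1/k)$ appear in
\cite{DD1,DD2}. These results rest on the smoothness of the sampled functions,
and so they do not cover $\alpha>2$.

In nonsmooth optimization the last iterate can be worse than the average. A
logarithmic loss for the subgradient method is established in \cite{HLPR}, and
exact rates are found in \cite{ZG1}. In \cite{ZG2} the last iterate under the
Polyak stepsize is shown to have error of exact order $k^{-1/4}$. In \cite{GTD}
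it is shown that, for nonsmooth convex functions with a quadratic upper bound,
a constant stepsize gives no vanishing worst-case bound for the last iterate.
The examples in these papers exploit jumps of the subgradient. Our function $F$
always has a $1$-Lipschitz gradient, and this changes the exponent.

\medskip
\noindent\textit{Contributions}. All our results concern a constant stepsize
$0<\alpha<2/\gamma_N$, with $0<\gamma<1$, and the worst case over all dimensions
and all families with constant $\gamma$. No bound on the linear regularity
constant is imposed, and the hard instances depend on $k$.

\noindent $(i)$ We find the exact last iterate rate of the full batch method,
$N=\infty$ (Theorem~\ref{th:avp}). It is
\[
\Theta(k^{-\theta}),\qquad
\theta=\min\Big\{1,\ \frac{2-\alpha\gamma}{2(1-\gamma)}\Big\}.
\]
For $\alpha=1/\gamma$ and $\gamma\le1/3$ the error is
$\gamma\,k^{-1/(2-2\gamma)}$ up to absolute constants, against $\gamma/k$ in
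\eqref{eq:nrp}.

\noindent $(ii)$ For every batch size, the averaging of the iterates can be
dropped at a logarithmic cost if and only if $\alpha\le2$
(Corollary~\ref{cor:threshold}). Every larger stepsize loses a power of $k$.

\noindent $(iii)$ For finite $N$ and $\alpha>2$ we determine the exponent within
a factor $1-\alpha/(2N)$. It tends to $0$ as $\alpha$ approaches $2/\gamma_N$,
for every $N\ge2$. Its exact value remains open.

\noindent $(iv)$ At the stepsize $1/\gamma_N>2$, the exponent tends to $1$ when
$N\gamma\to0$, and to $1/2$ when $\gamma\to0$ and $N\gamma\to\infty$
(Corollary~\ref{cor:batch}). Hence a larger batch, which always improves
\eqref{eq:nrp}, can nearly halve the exponent of the last iterate.

\medskip
\noindent\textit{Notations}. We write $[m]=\{1,\dots,m\}$ and
$a_+=\max\{a,0\}$. Norms are Euclidean, and $e_i$ is the $i$th coordinate
vector. The projection onto a closed convex set $X$ and the distance to it are
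$\Pi_X$ and $\dist_X$. For vectors, superscripts count iterations and
subscripts denote coordinates. We use the convention $1/\infty=0$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem formulation}

Let $(\cX_S)_{S\in\Omega}$ be closed convex subsets of $\R^n$ with nonempty
intersection $\cX$, and let $S\sim\Prob$. We assume that $\Pi_{\cX_S}(x)$ is
measurable in $S$. Define the residual, its mean and its standard deviation:
\[
r_S(x)=x-\Pi_{\cX_S}(x),\qquad g(x)=\Exp{r_S(x)},\qquad
\sigma(x)=\big(\Exp{\|r_S(x)-g(x)\|^2}\big)^{1/2}.
\]
The function $F=\frac12\mathbf E[\|r_S\|^2]=\frac12(\|g\|^2+\sigma^2)$ is
convex, and its gradient $g$ is $1$-Lipschitz. We fix $\gamma\in(0,1)$ and
consider the families that satisfy the inequality of \cite{NRP}:
\begin{equation}\label{eq:gamma}
\|g(x)\|^2\le\gamma\,\Exp{\|r_S(x)\|^2}=2\gamma F(x)\qquad\forall x\in\R^n .
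\end{equation}

\subsection{Worst-case error of the last iterate}

We study the following algorithm from \cite{NRP}.

\begin{center}
\framebox{\parbox{12.5cm}{
\begin{center}\textbf{Algorithm SPA (constant stepsize)}\end{center}
Input: $x^0\in\R^n$, a batch size $N\ge1$ and $0<\alpha<2/\gamma_N$. For $t\ge0$:
\begin{enumerate}
\item Sample $S^t_1,\dots,S^t_N$ independently from $\Prob$.
\item Set $x^{t+1}=x^t-\frac{\alpha}{N}\sum_{i=1}^N r_{S^t_i}(x^t)$.
\end{enumerate}}}
\end{center}

\noindent We also allow $N=\infty$. This stands for the Average Projection
algorithm (\textbf{AvP}), $x^{t+1}=x^t-\alpha g(x^t)$, with
$\gamma_\infty=\gamma$. The condition $0<\alpha<2/\gamma_N$ is in force
throughout the paper.

\begin{definition}[Worst-case error and exponent]
For given $\alpha,\gamma,N$ let
\[
\cE_k=\sup\frac{\Exp{F(x^k)}}{\dist^2_{\cX}(x^0)},\qquad
\theta^\star=\sup\{a:\ \cE_k=O(k^{-a})\}.
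\]
The first supremum is over all dimensions, all families and distributions
satisfying \eqref{eq:gamma}, and all $x^0\notin\cX$.
\end{definition}

\noindent A one-dimensional example shows that $\theta^\star\le1$.

\begin{example}\label{ex:line}
Let $\cX_S=\{0\}$ with probability $\pi\le\gamma$, and $\cX_S=\R$ otherwise.
Then $F(x)=\pi x^2/2$ and $g(x)=\pi x$, so \eqref{eq:gamma} holds. By Jensen's
inequality, $\mathbf E[F(x^k)]\ge\frac\pi2(1-\alpha\pi)^{2k}|x^0|^2$. Choosing
$\pi=1/(2\alpha k)$ gives $\cE_k\ge1/(16\alpha k)$ for all large $k$. \qed
\end{example}

\noindent In \cite{NRP}, $\gamma$ is the smallest constant in \eqref{eq:gamma}.
Requiring this would not change $\cE_k$. Indeed, we can append to any instance
an independently sampled coordinate as in Example~\ref{ex:line}, with
$\pi=\gamma$, and start that coordinate at $0$.

\subsection{Properties of the average projection}

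Let $\Pi(x)=\mathbf E[\Pi_{\cX_S}(x)]=x-g(x)$. The following four numbers are
used throughout:
\begin{equation}\label{eq:params}
c=\frac{\gamma}{1-\gamma},\qquad b=\frac{(\alpha-2)_+\,c}{2},\qquad
\eta=\frac{\alpha}{2N},\qquad \theta=1-b-\eta .
\end{equation}
A direct computation gives
\begin{equation}\label{eq:theta}
\theta=\frac{2-\alpha\gamma_N}{2(1-\gamma)}\qquad\text{if }\alpha\ge2 .
\end{equation}
Since also $\eta\le\alpha\gamma_N/2<1$, we always have $0<\theta\le1$.

\begin{lemma}\label{lem:basic}
Under \eqref{eq:gamma}, for all $x,z\in\R^n$ we have:
\begin{align}
&\|g(x)\|^2\le c\,\sigma(x)^2,\qquad 2F(x)\le\sigma(x)^2/(1-\gamma),
\label{eq:gsigma}\\
&\ip{g(x)}{x-z}\ge\Exp{\ip{r_S(x)}{r_S(x)-r_S(z)}},\label{eq:proj}\\
&\ip{g(x)}{x-\Pi(z)}\ge\|g(x)\|^2+\sigma(x)\big(\sigma(x)-\sigma(z)\big).
\label{eq:key}
\end{align}
\end{lemma}

\noindent\textit{Proof}: The bounds \eqref{eq:gsigma} follow from
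\eqref{eq:gamma} and $2F=\|g\|^2+\sigma^2$. The optimality condition of the
projection gives $\ip{r_S(x)}{\Pi_{\cX_S}(x)-\Pi_{\cX_S}(z)}\ge0$, and its
expectation is \eqref{eq:proj}. The Cauchy--Schwarz inequality for the centered
residuals gives
$\mathbf E[\ip{r_S(x)}{r_S(z)}]\le\ip{g(x)}{g(z)}+\sigma(x)\sigma(z)$.
Inserting this in \eqref{eq:proj} yields \eqref{eq:key}. \qed

\subsection{Discussion}

One step of \textbf{SPA} from a point $x$ can be written as
\begin{equation}\label{eq:step}
x^+=x-\alpha g(x)-\alpha\xi,\qquad \Exp{\xi}=0,\qquad
\alpha^2\,\Exp{\|\xi\|^2}=2\alpha\eta\,\sigma(x)^2 .
\end{equation}
If we expand $\mathbf E[\|x^+-\Pi(z)\|^2]$ and use \eqref{eq:key}, the term
$\|g(x)\|^2$ receives the coefficient $\alpha(\alpha-2)$. It is harmless for
$\alpha\le2$, and in general it costs at most $2\alpha b\,\sigma(x)^2$. Hence
\[
\Exp{\|x^+-\Pi(z)\|^2}\le\|x-\Pi(z)\|^2
-2\alpha\,\sigma(x)\big(\theta\,\sigma(x)-\sigma(z)\big).
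\]
Thus $b$ measures the loss due to extrapolation, and $\eta$ the loss due to
sampling. We will see that $b>0$ always costs a power of $k$, whereas $\eta>0$
alone does not.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples: finite intersection of cones}\label{sec:examples}

We build the hard instances in two stages. First we turn a convex function $h$
with a small Lipschitz constant into a family that satisfies \eqref{eq:gamma}.
Then we design $h$ so that the standard deviation of the residuals grows along
the trajectory.

\subsection{Mirrored epigraphs}

Let $h:\R^d\to\R$ be convex and positively homogeneous, with
$h(u)\le\sqrt{c_1}\,\|u\|$ for all $u$, and let $\varepsilon\ge0$. In
$\R^d\times\R^m$ consider the $2m$ closed convex cones
\begin{equation}\label{eq:cones}
\cX_{i,\pm}=\big\{(u,y):\ h(u)+\varepsilon\|y-y_ie_i\|\le\pm y_i\big\},
\qquad i\in[m],
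\end{equation}
with the uniform distribution. All of them contain the origin.

\begin{lemma}\label{lem:cones}
Let $c_2=c_1+\varepsilon^2$. The cones \eqref{eq:cones} have the following
properties.
\begin{enumerate}
\item[$(i)$] Inequality \eqref{eq:gamma} holds if
$\frac{c_2}{1+c_2}+\frac1m\le\gamma$. It also holds if $\varepsilon=0$,
$c_1\le c$ and $m\ge1/\gamma$.
\item[$(ii)$] Let $s>0$, $v\in\partial h(p)$, $u=p+sv$ and $y_i=0$. Assume that
$h(p)+\varepsilon(\|y\|-\varepsilon s)=s$, and that $\|y\|>\varepsilon s$ if
$\varepsilon>0$. Then
\[
r_{i,\pm}(u,y)=s\Big(v,\ \varepsilon\frac{y}{\|y\|}\mp e_i\Big),
\]
where the term $\varepsilon y/\|y\|$ is absent if $\varepsilon=0$.
\end{enumerate}
\end{lemma}

\noindent\textit{Proof}: $(i)$ Fix $x=(u,y)$ and $i$. Put $x'=(u,y-y_ie_i)$ and
$\chi(a)=\dist^2_{\cX_{i,+}}(x'+(0,ae_i))$. The two cones with index $i$ are
mirror images, and $\chi'$ is $2$-Lipschitz. Therefore
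\[
\tfrac12\big(\dist^2_{\cX_{i,+}}(x)+\dist^2_{\cX_{i,-}}(x)\big)
=\tfrac12\big(\chi(y_i)+\chi(-y_i)\big)\le\chi(0)+y_i^2 .
\]
The point $\big(x'+(0,\sqrt{c_2}\|x'\|e_i)\big)/(1+c_2)$ lies in $\cX_{i,+}$,
so $\chi(0)\le\frac{c_2}{1+c_2}\|x\|^2$. If $\varepsilon=0$, the coordinates
$y_j$ with $j\ne i$ need not be moved, and the same argument gives
$\chi(0)\le\frac{c_1}{1+c_1}\|u\|^2$. Averaging over $i$, we get
$2F(x)\le\gamma\|x\|^2$ under either hypothesis.

The function $\sqrt{2F}$ is convex, being the $L^2$ norm of nonnegative convex
functions. A convex function bounded above by $\sqrt\gamma\,\|\cdot\|$ on the
whole space has gradients of norm at most $\sqrt\gamma$. Hence
$\|g\|/\sqrt{2F}\le\sqrt\gamma$ wherever $F>0$. Where $F=0$ we have $g=0$.

$(ii)$ Subtract the claimed residual from $(u,y)$. The result is the point with
first block $p$ and second block $(1-\varepsilon s/\|y\|)y\pm se_i$. It
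satisfies the constraint in \eqref{eq:cones} with equality. The claimed
residual is $s$ times a subgradient of the constraint function at this point,
so it is normal to the cone there. Hence this point is the projection. \qed

\subsection{A polyhedral function with a prescribed trajectory}

As in the nonsmooth examples of \cite{HLPR,ZG1,ZG2}, the function $h$ will be a
maximum of linear forms, and each iteration will bring in one new coordinate.
In those examples the new coordinate is created by a jump of the subgradient.
Here the gradient of $F$ cannot jump, so we hide all the coordinates in the
initial point. Before time $j$, every projection sets coordinate $j$ to zero.
The extrapolated step therefore multiplies it by $1-\alpha<-1$. It grows from an
exponentially small value until time $j$, and from then on it contributes to
$h$. This mechanism is available precisely when $\alpha>2$.

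\begin{lemma}\label{lem:h}
For all $\delta>0$ and $M\ge0$ there is $D_0\ge1$ with the following property.
Let
\[
\alpha\ge2+\delta,\qquad \delta\le\nu\le\tfrac12-\delta,\qquad
\delta\le\lambda\le1,\qquad D\ge D_0,\qquad k\ge0 .
\]
For $0\le t\le k$ put $\tau_t=k-t+D$ and $\zeta_t=\nu/(\tau_t+D)$. Let the
numbers $0<H_t\le\sigma_t$ satisfy
\begin{equation}\label{eq:hyp}
\Big|\frac{\sigma_t-\sigma_{t-1}}{\sigma_{t-1}}-\zeta_t\Big|\le\frac M{\tau_t^2},
\qquad
\Big|\frac{H_t-H_{t-1}}{\sigma_{t-1}}-\lambda\zeta_t\Big|\le\frac M{\tau_t^2}
\qquad(1\le t\le k).
\end{equation}
Then there are $u^0,v^0,\dots,v^k\in\R^{k+1}$ such that, with
\[
h(u)=\max\{0,\ip{v^0}{u},\dots,\ip{v^k}{u}\},\qquad
u^{t+1}=u^t-\alpha\sigma_tv^t,\qquad p^t=u^t-\sigma_tv^t,
\]
we have for all $0\le t\le k$:
\begin{equation}\label{eq:concl}
\|v^t\|^2\le c_1:=\frac{4\lambda\nu}{\alpha-2},\qquad
h(p^t)=\ip{v^t}{p^t}=H_t .
\end{equation}
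In particular $v^t\in\partial h(p^t)$. Moreover, for a constant $C$ depending
only on $\delta,M,D$:
\begin{equation}\label{eq:size}
\|u^0\|^2\le C\alpha(k+1)\sigma_0^2,\qquad
\sigma_k^2\ge C^{-1}(k+1)^{2\nu}\sigma_0^2 .
\end{equation}
\end{lemma}

\noindent\textit{Proof}: The constants in $O(\cdot)$ below depend only on
$\delta$ and $M$. In particular they do not depend on $\alpha$, $k$ or $D$. We
enlarge $D_0$ finitely many times.

\medskip
\noindent\emph{Step 1: construction.} Let $\beta=\alpha-1$,
$\omega=\sqrt{\alpha\lambda\nu}$ and $A_t=\lambda\nu/(\alpha\tau_t)$. Define
\[
a_0=\sqrt{A_0},\qquad w_0=\frac{H_0+\sigma_0A_0}{a_0},
\]
and, for $1\le j\le k$:
\[
a_j=\sqrt{A_j-A_{j-1}}=\frac{\omega}{\alpha\sqrt{\tau_j(\tau_j+1)}},\qquad
w_j=\frac{H_j-H_{j-1}+\sigma_jA_j+\beta\sigma_{j-1}A_{j-1}}{a_j}.
\]
Number the coordinates by $j=0,\dots,k$, and set
\begin{align*}
u^t_j&=(-\beta)^{t-j}w_j, & v^t_j&=u^t_j/\sigma_t && \text{if } j>t,\\
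u^t_j&=w_j-\alpha a_j\sum_{i=j}^{t-1}\sigma_i, & v^t_j&=a_j
&& \text{if } j\le t .
\end{align*}
The relation $u^{t+1}=u^t-\alpha\sigma_tv^t$ holds in each coordinate, and
$p^t_j=0$ for $j>t$.

We record two estimates. By \eqref{eq:hyp} we have
$\sigma_{j-1}=\sigma_j(1+O(1/\tau_j))$. Since $1+\beta=\alpha$, the numerator of
$w_j$ equals
$\lambda\nu\sigma_j\big(\frac1{\tau_j+D}+\frac1{\tau_j}+O(\tau_j^{-2})\big)$.
Hence, for $1\le j\le k$:
\begin{equation}\label{eq:w}
w_j=\omega\sigma_j\big(1+q_j+O(1/\tau_j)\big),\qquad
q_j:=\frac{\tau_j}{\tau_j+D}\in\big[\tfrac12,1\big).
\end{equation}
In particular $w_j\ge\omega\sigma_j$ when $D_0$ is large. Also,
$\ln\frac{\sigma_t}{\sigma_{t-1}}=\nu\ln\frac{\tau_{t-1}+D}{\tau_t+D}
+O(\tau_t^{-2})$ and $\sum_t\tau_t^{-2}\le2/D$. Therefore
\begin{equation}\label{eq:growth}
\frac{\sigma_i}{\sigma_j}=\big(1+O(1/D)\big)
\Big(\frac{k-j+2D}{k-i+2D}\Big)^{\nu}\qquad(0\le j\le i\le k).
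\end{equation}

\medskip
\noindent\emph{Step 2: $\|v^t\|^2\le c_1$.} Let $W_t=\sum_{j>t}(u^t_j)^2$. Then
\[
\|v^t\|^2=A_t+W_t/\sigma_t^2,\qquad W_k=0,\qquad \beta^2W_{t-1}=w_t^2+W_t .
\]
We prove $W_t\le\sigma_t^2(c_1-A_t)$ by backward induction. It holds for $t=k$,
because $A_t/c_1\le1/\tau_t$ for all $t$. For the induction step it suffices to
show
\begin{equation}\label{eq:need}
w_t^2\le\beta^2\sigma_{t-1}^2(c_1-A_{t-1})-\sigma_t^2(c_1-A_t).
\end{equation}
The right side is $c_1\sigma_t^2\big(\beta^2-1+O(\beta^2/\tau_t)\big)$. We have
$c_1(\beta^2-1)=4\omega^2$ and $\beta^2/(\beta^2-1)=O(1)$, so the right side
equals $\omega^2\sigma_t^2\big(4+O(1/\tau_t)\big)$. For the left side, note that
\[
(1+q_t)^2\le2(1+q_t)=4-\frac{2D}{\tau_t+D}\le4-\frac D{\tau_t}.
\]
By \eqref{eq:w} we get
$w_t^2\le\omega^2\sigma_t^2\big(4-D/\tau_t+O(1/\tau_t)\big)$. Thus
\eqref{eq:need} holds when $D_0$ is large.

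\medskip
\noindent\emph{Step 3: $\ip{v^s}{p^t}=H_t$ for $s\ge t$.} Let
$G_t=\sum_{j\le t}a_ju^t_j$. Then $G_0=H_0+\sigma_0A_0$ and
$G_t=G_{t-1}-\alpha\sigma_{t-1}A_{t-1}+a_tw_t$. The definition of $w_t$ gives
$G_t=H_t+\sigma_tA_t$ by induction. For $s\ge t$ we have $v^s_j=a_j$ on the
support of $p^t$. Hence $\ip{v^s}{p^t}=G_t-\sigma_tA_t=H_t$.

\medskip
\noindent\emph{Step 4: $\ip{v^s}{p^t}\le H_t$ for $s<t$.} By Step 3:
\begin{equation}\label{eq:alt}
\ip{v^s}{p^t}-H_t=-\sum_{j=s+1}^ta_jp^t_j
+\frac1{\sigma_s}\sum_{j=s+1}^t(-\beta)^{s-j}w_jp^t_j .
\end{equation}
We first show that $p^t_j>0$ for $1\le j\le t$. The fraction in
\eqref{eq:growth} is at most $(k-j+1)/(k-i+1)$. Comparison with an integral
gives
\[
\sum_{i=j}^k\sigma_i\le\big(1+O(1/D)\big)\,\sigma_j\,\frac{k-j+1}{1-\nu}.
\]
Moreover $\alpha a_j\le\omega/\tau_j$, and
$(k-j)/\tau_j=(\tau_j-D)/\tau_j\le q_j$. Using \eqref{eq:w} and
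$q_j\nu/(1-\nu)\le2\nu\le1-2\delta$, we obtain for large $D_0$:
\begin{equation}\label{eq:pos}
p^t_j\ge w_j-\alpha a_j\sum_{i=j}^k\sigma_i
\ge\omega\sigma_j\Big(1+q_j-\frac{q_j}{1-\nu}-O(1/D)\Big)
\ge\delta\,\omega\sigma_j .
\end{equation}
Next let $1\le j<t$. Since $|q_{j+1}-q_j|\le1/D$, estimate \eqref{eq:w} gives
$w_{j+1}-w_j=O(\omega\sigma_j/D)$. Since $a_{j+1}\ge a_j$, we also have
\[
p^t_{j+1}-p^t_j\le w_{j+1}-w_j+\alpha a_j\sigma_j=O(\omega\sigma_j/D).
\]
Together with $w_j\ge\omega\sigma_j$ and \eqref{eq:pos}, this yields for large
$D_0$:
\[
w_{j+1}p^t_{j+1}\le\big(1+O(1/D)\big)w_jp^t_j\le\beta\,w_jp^t_j .
\]
So the terms of the last sum in \eqref{eq:alt} alternate in sign, do not
increase in absolute value, and start with a negative term. That sum is
nonpositive, and hence so is \eqref{eq:alt}.

\medskip
Steps 2--4 and $H_t>0$ prove \eqref{eq:concl}. Finally,
$\|u^0\|^2=w_0^2+W_0\le(4/A_0+c_1)\sigma_0^2$ and $c_1\le2/\delta$. This gives
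the first bound in \eqref{eq:size}. The second follows from \eqref{eq:growth}
with $j=0$ and $i=k$. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Stochastic Projection Algorithm: the last iterate}

We first prove two upper bounds on $\cE_k$, and then derive lower bounds from
Section~\ref{sec:examples}. After that we compare them, separately for
$N=\infty$ and for finite $N$.

\subsection{Convergence analysis}

Here $x^*=\Pi_\cX(x^0)$ and $R=\|x^0-x^*\|$. All expectations are finite, since
$\|r_S(x)\|\le\|x-x^*\|$.

Our first bound uses the moving reference point of Zamani and Glineur
\cite{ZG1}, which was adapted to smooth stochastic problems in \cite{ASSK}. We
move the reference point toward $\Pi(x^t)$ instead of $x^t$, and we track
$\sigma$ instead of $F$. These two changes let us use \eqref{eq:key}, which is
what makes the exponent sharp for $N=\infty$.

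\begin{theorem}\label{th:upper}
Let $1\le N\le\infty$ and $2\le\alpha<2/\gamma_N$. Then, for all $k\ge0$:
\[
\cE_k\le\frac2\alpha\Big(1+\frac{(1-\gamma)k}{12}\Big)^{-\theta},
\qquad\theta=\frac{2-\alpha\gamma_N}{2(1-\gamma)} .
\]
\end{theorem}

\noindent\textit{Proof}: Let $L=6/(1-\gamma)$ and $B_k=2L/\theta$. For
$t=k-1,\dots,0$ define
\[
\epsilon_t=\frac1{B_{t+1}},\qquad \vartheta_t=\theta-L\epsilon_t,\qquad
B_t=B_{t+1}+\frac2{\vartheta_t}.
\]
By induction, $B_t\ge B_k$, $0<\epsilon_t<1$ and
$\theta/2\le\vartheta_t\le\theta$. Starting from $z^0=x^*$ and $s_0=0$, set
\[
z^{t+1}=\frac{z^t+\epsilon_t\Pi(x^t)}{1+\epsilon_t},\qquad
s_{t+1}=\frac{s_t+\epsilon_t\sigma(x^t)}{1+\epsilon_t},\qquad
\Phi_t=\|x^t-z^t\|^2+\alpha B_ts_t^2 .
\]
The pair $(z^t,s_t)$ is a convex combination of pairs $(\Pi(z),\sigma(z))$,
because $(x^*,0)$ is such a pair. Hence \eqref{eq:key} gives
\begin{equation}\label{eq:keyz}
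\ip{g(x^t)}{x^t-z^t}\ge\|g(x^t)\|^2+\sigma(x^t)\big(\sigma(x^t)-s_t\big).
\end{equation}

Fix $t<k$. Write $g,\sigma,s,\epsilon,\vartheta$ for the values at time $t$, and
$\mathbf E_t$ for expectation given $x^0,\dots,x^t$. Let
$\mu=\alpha+(\alpha-1)\epsilon$, so that $2\le\alpha\le\mu\le\alpha(1+\epsilon)$.
With $\xi$ as in \eqref{eq:step}:
\[
(1+\epsilon)(x^{t+1}-z^{t+1})=x^t-z^t-\mu g-\alpha(1+\epsilon)\xi .
\]
Using \eqref{eq:keyz} and then \eqref{eq:gsigma}, we get
\begin{align*}
(1+\epsilon)^2\,\mathbf E_t\big[\|x^{t+1}-z^{t+1}\|^2\big]
&\le\|x^t-z^t\|^2-2\mu\sigma(\sigma-s)+\mu(\mu-2)\|g\|^2
+2\alpha\eta(1+\epsilon)^2\sigma^2\\
&\le\|x^t-z^t\|^2+2\mu s\sigma
-2\mu\Big(1-\frac{(\mu-2)c}2-\eta(1+\epsilon)^2\Big)\sigma^2 .
\end{align*}
Since $B_{t+1}\epsilon=1$ and $\alpha\le\mu$, we also have
\[
(1+\epsilon)^2\alpha B_{t+1}s_{t+1}^2
\le\alpha B_{t+1}s^2+2\mu s\sigma+\mu\epsilon\sigma^2 .
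\]
From $\alpha\gamma<2$ we get $(\mu-2)c/2\le b+\epsilon/(1-\gamma)$. Further,
$\eta(1+\epsilon)^2\le\eta+3\epsilon$. Thus
\[
1-\frac{(\mu-2)c}2-\eta(1+\epsilon)^2-\frac\epsilon2
\ge\theta-(L-1)\epsilon=\vartheta+\epsilon\ge(1+\epsilon)\vartheta .
\]
Adding the two estimates and maximizing over $\sigma$, we obtain
\begin{align*}
(1+\epsilon)^2\,\mathbf E_t[\Phi_{t+1}]
&\le\|x^t-z^t\|^2+\alpha B_{t+1}s^2
+2\mu\big(2s\sigma-(1+\epsilon)\vartheta\sigma^2\big)\\
&\le\|x^t-z^t\|^2+\alpha B_{t+1}s^2+\frac{2\mu s^2}{(1+\epsilon)\vartheta}
\ \le\ \Phi_t .
\end{align*}

It remains to multiply these contraction factors. We have
$\vartheta_t(B_{t+1}+B_k)=\theta B_{t+1}+L(1-B_k/B_{t+1})\ge\theta B_{t+1}$.
Since $\theta\le1$, it follows that
\[
\Big(\frac{B_t+B_k}{B_{t+1}+B_k}\Big)^\theta
\le\Big(1+\frac{2\epsilon_t}\theta\Big)^\theta\le1+2\epsilon_t
\le(1+\epsilon_t)^2 .
\]
The product over $t$ telescopes. As $\Phi_0=R^2$ and $B_0\ge B_k+2k/\theta$, we
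get $\mathbf E[\Phi_k]\le R^2\big(1+\frac k{2L}\big)^{-\theta}$.

Finally, \eqref{eq:keyz} and \eqref{eq:gamma} give
$2F(x^k)\le\sqrt{2F(x^k)}\,\big(\sqrt\gamma\,\|x^k-z^k\|+s_k\big)$. By the
Cauchy--Schwarz inequality,
$2F(x^k)\le\big(\gamma+\frac1{\alpha B_k}\big)\Phi_k\le\frac3\alpha\Phi_k$.
Taking expectations completes the proof. \qed

\medskip
Theorem~\ref{th:upper} subtracts the whole of $\eta$ from the exponent. The next
theorem shows that this is pessimistic when $b$ is small. For ordinary random
projections, a rate $1/k$ up to logarithms is already known from \cite{SK}, and
we claim no novelty for stepsizes below $2$. We need a bound that extends to
$\alpha\ge2$, where a step may expand distances. The proof uses suffix averages,
as in \cite{ShaZha}, and compares the process with a delayed copy of itself.

\begin{theorem}\label{th:shift}
Let $1\le N\le\infty$, $0<\alpha<2/\gamma_N$ and $K=1/((1-\gamma)\theta)$. Let
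$J\ge1$ be an integer with $2^Jb\le1$. Then, for $k\ge1$ and
$q=\lfloor\log_2(k+1)\rfloor$:
\[
\cE_k\le\frac{K}{2\alpha(k+1)}\,\big(9K^3J^2\big)^{\lceil q/J\rceil}.
\]
In particular, if $\alpha\le2$ we may take $J=q$, and $\cE_k=O(\log^2k/k)$.
\end{theorem}

\noindent\textit{Proof}: Let $f_t=(\mathbf E[\sigma(x^t)^2])^{1/2}$. By
\eqref{eq:gsigma},
$\mathbf E[\ip{r_S(x)}{r_S(z)}]\le\sigma(x)\sigma(z)/(1-\gamma)$. So
\eqref{eq:proj} and \eqref{eq:step} give
\begin{align*}
\Exp{\|x^+-z\|^2}&\le\|x-z\|^2
-2\alpha\theta\,\sigma(x)\big(\sigma(x)-K\sigma(z)\big)\\
&\le\|x-z\|^2-\alpha\theta\,\sigma(x)^2+\alpha\theta K^2\sigma(z)^2 .
\end{align*}
We sum the first bound with $z=x^*$. We sum the second with $z=x^s$, over the
$\ell$ steps that follow time $s$. This yields
\begin{equation}\label{eq:sums}
\sum_{t\ge0}f_t^2\le\frac{R^2}{2\alpha\theta},\qquad
\Exp{\|x^{s+\ell}-x^s\|^2}+\alpha\theta\sum_{t=s}^{s+\ell-1}f_t^2
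\le\alpha\theta K^2\ell f_s^2 .
\end{equation}

Now update two points $x,z$ with the same samples. Let $V$ be the total
variance of $r_S(x)-r_S(z)$, so that $V\ge(\sigma(x)-\sigma(z))^2$. Adding
\eqref{eq:proj} to the same inequality with $x$ and $z$ exchanged gives
$\ip{g(x)-g(z)}{x-z}\ge\|g(x)-g(z)\|^2+V$. Therefore
\begin{align}
\Exp{\|x^+-z^+\|^2}
&\le\|x-z\|^2+\alpha(\alpha-2)\|g(x)-g(z)\|^2-2\alpha(1-\eta)V\nonumber\\
&\le\|x-z\|^2+4\alpha b\big(\sigma(x)^2+\sigma(z)^2\big)
-2\alpha\theta\big(\sigma(x)-\sigma(z)\big)^2 .\label{eq:two}
\end{align}
Start two copies of the algorithm from the random pair $(x^{s+\ell},x^s)$, and
drive both with the same fresh samples. After $t-s$ steps they have the laws of
$x^{t+\ell}$ and $x^t$. By the triangle inequality in $L^2$, the last square in
\eqref{eq:two} then has expectation at least $(f_{t+\ell}-f_t)^2$. Summing
\eqref{eq:two} and using \eqref{eq:sums}, we get for $s+\ell\le k$:
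\[
2\alpha\theta\sum_{t=s}^{k-\ell}(f_{t+\ell}-f_t)^2
\le\alpha\theta K^2\ell f_s^2+8\alpha b\sum_{t=s}^kf_t^2
\le\alpha K^2\big(\ell+8b(k-s+1)\big)f_s^2 .
\]
Since $1/\theta\le K$, it follows that
\begin{equation}\label{eq:shift}
\sum_{t=s}^{k-\ell}(f_{t+\ell}-f_t)^2\le9K^3\ell f_s^2
\qquad\text{whenever } b(k-s+1)\le\ell .
\end{equation}

For $0\le i\le q$ let $\bar f_i$ be the mean of $f_t$ over $k-2^i<t\le k$. Fix
$1\le j\le q$. There is $s$ with $k-2^j<s\le k-2^{j-1}$ and $f_s\le2\bar f_j$.
Let $(j-J)_+\le i\le j-2$ and $\ell=2^i$. Then $b(k-s+1)\le b\,2^J\ell\le\ell$
and $s\le k-2\ell$. The Cauchy--Schwarz inequality and \eqref{eq:shift} give
\[
\bar f_i-\bar f_{i+1}=\frac1{2\ell}\sum_{t=k-2\ell+1}^{k-\ell}(f_{t+\ell}-f_t)
\le\frac32K^{3/2}f_s\le3K^{3/2}\bar f_j .
\]
Also $\bar f_{j-1}\le2\bar f_j$. Hence $\bar f_{(j-J)_+}\le3K^{3/2}J\bar f_j$.
Iterating from $j=q$, we obtain
$f_k^2=\bar f_0^2\le(9K^3J^2)^{\lceil q/J\rceil}\bar f_q^2$. By \eqref{eq:sums}
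and $2^{q+1}\ge k+1$ we have $\bar f_q^2\le R^2/(\alpha\theta(k+1))$. By
\eqref{eq:gsigma} we have $\mathbf E[F(x^k)]\le f_k^2/(2(1-\gamma))$. Together
these prove the theorem. \qed

\subsection{Lower bounds}

We now run the algorithm on the cones \eqref{eq:cones}. With $\varepsilon=0$
the sampling noise goes into unused coordinates and has no effect. With
$\varepsilon>0$ the accumulated noise makes every new set more violated, and
this speeds up the growth.

\begin{theorem}\label{th:lower}
Let $2<\alpha<2/\gamma_N$. The following bounds hold for all $k\ge0$.
\begin{enumerate}
\item[$(i)$] For finite or infinite $N$:
\[
\cE_k\ge\frac{1}{C\alpha}\,(k+1)^{-(1-b)},
\]
where $C$ depends only on a positive lower bound for $\alpha-2$, $b$ and $1-b$.
For $N=\infty$ the instance consists of $2\lceil1/\gamma\rceil$ equally likely
polyhedral cones in dimension $k+1+\lceil1/\gamma\rceil$.
\item[$(ii)$] For finite $N$ and every $\theta'>\theta/(1-\eta)$ we have
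$\cE_k\ge C^{-1}(k+1)^{-\theta'}$, where $C$ depends on
$\alpha,\gamma,N,\theta'$.
\end{enumerate}
\end{theorem}

\noindent\textit{Proof}: $(i)$ Apply Lemma~\ref{lem:h} with $\lambda=1$,
$\nu=b/2$, $M=0$, $D=D_0$, and
\[
\sigma_0=1,\qquad\sigma_t=(1+\zeta_t)\sigma_{t-1},\qquad H_t=\sigma_t .
\]
Here $\delta$ is half of the lower bound in the statement. We get
$c_1=2b/(\alpha-2)=c$. Take the cones \eqref{eq:cones} with $\varepsilon=0$ and
$m\ge1/\gamma$. They satisfy \eqref{eq:gamma} by Lemma~\ref{lem:cones}$(i)$. By
Lemma~\ref{lem:cones}$(ii)$:
\begin{equation}\label{eq:res}
r_{i,\pm}(u^t,y)=\sigma_t(v^t,\mp e_i)\qquad\text{whenever } y_i=0 .
\end{equation}
Start from $x^0=(u^0,0)$.

If $N=\infty$, take $m=\lceil1/\gamma\rceil$. The terms $\mp e_i$ in
\eqref{eq:res} cancel in the mean. Hence $x^t=(u^t,0)$ for all $t\le k$, and
$F(x^k)\ge\sigma_k^2/2$.

If $N$ is finite, require also $m\ge2(Nk+1)^2$. Let $\mathcal G$ be the event
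that the $Nk$ indices $i\in[m]$ sampled in the first $k$ steps are distinct and
differ from $m$. A union bound gives $\Prob(\mathcal G)\ge1/2$. On $\mathcal G$,
induction with \eqref{eq:res} shows that $x^t=(u^t,y^t)$, where $y^t$ is
supported on the indices sampled before time $t$. At least half of the
coordinates of $y^k$ vanish, so $F(x^k)\ge\sigma_k^2/4$ on $\mathcal G$.

In both cases $\mathbf E[F(x^k)]\ge\sigma_k^2/8$ and
$\dist_\cX(x^0)\le\|u^0\|$. The claim follows from \eqref{eq:size}.

\medskip
$(ii)$ Since $\theta/(1-\eta)=1-b/(1-\eta)\in(0,1)$, we may assume $\theta'<1$.
Put $\nu=(1-\theta')/2\in(0,\frac12)$. Then $2\nu(1-\eta)<b$, that is,
$4\nu(1-\eta)/(\alpha-2)<c$. Fix $\varepsilon>0$ so small that
\[
\lambda:=1-\eta-\frac{(\alpha-2)\varepsilon^2}{2}\in(0,1),\qquad
c_2=\frac{4\lambda\nu}{\alpha-2}+\varepsilon^2<c .
\]
For $\zeta\in[0,1]$ define
\[
\phi(\zeta)=\frac{\varepsilon+\sqrt{\varepsilon^2
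+(\varepsilon^2+1/N)(2\zeta+\zeta^2)}}{\alpha(\varepsilon^2+1/N)},\qquad
\psi(\zeta)=1+\varepsilon^2-\frac{\varepsilon}{\phi(\zeta)} .
\]
Both functions are smooth. We have $\phi\ge\phi(0)>0$ and $\psi(0)=\lambda$, and
$\phi$ solves
\begin{equation}\label{eq:phi}
\big(1-\alpha\varepsilon\phi(\zeta)\big)^2+\alpha^2\phi(\zeta)^2/N=(1+\zeta)^2 .
\end{equation}
With $\tau_t$ and $\zeta_t$ as in Lemma~\ref{lem:h}, set
\[
\rho_0=1,\qquad\rho_{t+1}=(1+\zeta_t)\rho_t,\qquad
\sigma_t=\phi(\zeta_t)\rho_t,\qquad H_t=\psi(\zeta_t)\sigma_t .
\]
We have $0\le\zeta_t-\zeta_{t-1}\le\tau_t^{-2}$ and $\zeta_t\le1/\tau_t$. Hence,
with constants independent of $k$ and $D$:
\begin{align*}
\frac{\sigma_t}{\sigma_{t-1}}
&=(1+\zeta_{t-1})\frac{\phi(\zeta_t)}{\phi(\zeta_{t-1})}
=1+\zeta_t+O(\tau_t^{-2}),\\
\frac{H_t-H_{t-1}}{\sigma_{t-1}}
&=\psi(\zeta_t)\Big(\frac{\sigma_t}{\sigma_{t-1}}-1\Big)
+\psi(\zeta_t)-\psi(\zeta_{t-1})=\lambda\zeta_t+O(\tau_t^{-2}).
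\end{align*}
So \eqref{eq:hyp} holds for some $M$ independent of $k$ and $D$. Let
$\delta=\min\{\alpha-2,\nu,\frac12-\nu,\lambda\}$, and fix $D\ge D_0$ so large
that $0<\psi<1$ on $[0,1/D]$. Then $0<H_t<\sigma_t$, and Lemma~\ref{lem:h}
applies. The definition of $\psi$ gives
\begin{equation}\label{eq:bal}
H_t+\varepsilon(\rho_t-\varepsilon\sigma_t)=\sigma_t,
\qquad\text{and hence}\qquad\rho_t>\varepsilon\sigma_t .
\end{equation}

Take the cones \eqref{eq:cones} with $m\ge2(Nk+1)^2$ so large that
$\frac{c_2}{1+c_2}+\frac1m\le\gamma$. This is possible because $c_2<c$, and it
ensures \eqref{eq:gamma}. Start from $x^0=(u^0,e_m)$. We claim that on
$\mathcal G$ we have $x^t=(u^t,y^t)$, where $\|y^t\|=\rho_t$ and $y^t$ is
supported on $m$ and the indices sampled before time $t$. Suppose this holds at
time $t<k$. By \eqref{eq:bal}, Lemma~\ref{lem:cones}$(ii)$ applies to each newly
sampled set. So the first block becomes $u^{t+1}$, and
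\[
y^{t+1}=\Big(1-\frac{\alpha\varepsilon\sigma_t}{\rho_t}\Big)y^t
+\frac{\alpha\sigma_t}{N}\sum_i\pm e_i ,
\]
where the sum is over $N$ distinct indices outside the support of $y^t$. By
\eqref{eq:phi}:
\[
\|y^{t+1}\|^2=(\rho_t-\alpha\varepsilon\sigma_t)^2+\alpha^2\sigma_t^2/N
=\rho_{t+1}^2 .
\]
This proves the claim. As in part $(i)$, we get
$\mathbf E[F(x^k)]\ge\sigma_k^2/8$. Finally,
$\dist^2_\cX(x^0)\le\|u^0\|^2+1$ and $\sigma_0\ge\phi(0)$, so \eqref{eq:size}
gives $\cE_k\ge C^{-1}(k+1)^{2\nu-1}$. \qed

\subsection{Average Projection algorithm: $N=\infty$}

For \textbf{AvP} we have $\eta=0$, and the upper and lower bounds meet.

\begin{theorem}\label{th:avp}
Let $N=\infty$ and $0<\alpha<2/\gamma$. Then, as $k\to\infty$:
\[
\cE_k=\Theta(k^{-\theta}),\qquad
\theta=\min\Big\{1,\ \frac{2-\alpha\gamma}{2(1-\gamma)}\Big\},
\]
with constants depending on $\alpha$ and $\gamma$. Moreover, there is an
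absolute constant $C$ such that, for $\gamma\le1/3$, $\alpha=1/\gamma$ and all
$k\ge1$:
\[
C^{-1}\,\gamma\,k^{-\frac1{2(1-\gamma)}}\le\cE_k\le
C\,\gamma\,k^{-\frac1{2(1-\gamma)}} .
\]
\end{theorem}

\noindent\textit{Proof}: For $\alpha>2$ we have $\theta=1-b$, and we combine
Theorems~\ref{th:upper} and \ref{th:lower}$(i)$. For $\alpha\le2$ the values
$F(x^t)$ are nonincreasing, because $g$ is $1$-Lipschitz. Their sum is $O(R^2)$
by \eqref{eq:gsigma} and \eqref{eq:sums}, so $\cE_k=O(1/k)$.
Example~\ref{ex:line} gives the matching lower bound. For the last statement,
note that $\alpha-2\ge1$ and $b=\frac{1-2\gamma}{2(1-\gamma)}\in[\frac14,\frac12)$.
Hence the constants in Theorems~\ref{th:upper} and \ref{th:lower}$(i)$ are
absolute. \qed

\medskip
\noindent We note several consequences for $\alpha>2$.

\noindent\textbf{(i)} The plain barycentric method, $\alpha=1$, is gradient
descent on a $1$-smooth convex function. It satisfies $\cE_k\le1/(4k+2)$ by
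\cite{DroTeb}. For $\gamma\le1/3$, the stepsize $1/\gamma$ therefore has a larger
worst-case last iterate error than the unit stepsize once $k$ exceeds an
absolute constant times $\gamma^{-2}$.

\noindent\textbf{(ii)} As $\gamma\to0$ with $\alpha=1/\gamma$, the exponent of
$\sqrt{2F}$ tends to $1/4$. This is the exponent found in \cite{ZG2} for the
Polyak stepsize on nonsmooth functions. At $\gamma=1/2$ the formula returns the
smooth rate $1/k$ for $F$. Theorem~\ref{th:avp} describes the whole range
between these two.

\noindent\textbf{(iii)} The same exponent governs the fixed point reformulation
$x=\Pi(x)$ of \cite{NRP}. Indeed, $\|x^k-\Pi(x^k)\|^2\le2\gamma F(x^k)$ always.
On our instance this squared residual equals
$\sigma_k^2A_k=\sigma_k^2\,b/(2\alpha D_0)$.

\noindent\textbf{(iv)} In Hilbert space a single instance is slow infinitely
often. Take the $\ell_2$ sum of our instances with horizons $2^j$, $j\ge1$,
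using the same index $(i,\pm)$ in all blocks. Scale the $j$th initial block to
norm $1/j$. Projections act blockwise, so \eqref{eq:gamma} is preserved and $F$
is the sum over the blocks. We obtain $2\lceil1/\gamma\rceil$ closed convex cones
and one trajectory with $F(x^k)\ge C^{-1}k^{-\theta}/\log^2k$ for all $k=2^j$.

\subsection{Minibatch algorithm: $N<\infty$}

For finite batches the order of $\cE_k$ is still determined over a long initial
period. If $\alpha>2$ and $\ln(k+1)\le N/\alpha$, then $(k+1)^\eta\le\sqrt e$.
In that range Theorems~\ref{th:upper} and \ref{th:lower}$(i)$ agree up to a
factor that depends only on $\alpha$ and $\gamma$. For fixed $N$ and
$k\to\infty$ we have the following dichotomy.

\begin{corollary}\label{cor:threshold}
Let $N<\infty$ and $0<\alpha<2/\gamma_N$. If $\alpha\le2$, then
$\cE_k=O(\log^2k/k)$ and $\theta^\star=1$. If $\alpha>2$, then
\[
\frac{2-\alpha\gamma_N}{2(1-\gamma)}\ \le\ \theta^\star\ \le\
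\frac{2-\alpha\gamma_N}{2(1-\gamma)}\cdot\frac1{1-\alpha/(2N)}\ <\ 1 .
\]
In particular, for fixed $N\ge2$ and $\gamma$, we have $\theta^\star\to0$ as
$\alpha\uparrow2/\gamma_N$.
\end{corollary}

\noindent\textit{Proof}: The first case follows from Theorem~\ref{th:shift} and
Example~\ref{ex:line}. The second follows from Theorems~\ref{th:upper} and
\ref{th:lower}$(ii)$, since $\theta/(1-\eta)=1-b/(1-\eta)$ and $b>0$. For
$N\ge2$ we have $2/\gamma_N>2$. As $\alpha\uparrow2/\gamma_N$, we get
$\theta\to0$ and $\eta\to1/(1+(N-1)\gamma)<1$. \qed

\medskip
\noindent Finally we specialize to the stepsize used in \eqref{eq:nrp}.

\begin{corollary}\label{cor:batch}
Let $N<\infty$, $\gamma_N<1/2$ and $\alpha=1/\gamma_N$. Then
\[
\frac1{2(1-\gamma)}\ \le\ \theta^\star\ \le\
\frac1{2(1-\gamma)}\cdot\frac{2+2(N-1)\gamma}{1+2(N-1)\gamma}\ <\ 1 .
\]
Moreover, $\theta^\star\to1/2$ if $\gamma\to0$ and $N\gamma\to\infty$, while
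$\theta^\star\to1$ if $N\gamma\to0$.
\end{corollary}

\noindent\textit{Proof}: The displayed bounds are those of
Corollary~\ref{cor:threshold} with $\alpha\gamma_N=1$, and they imply the first
limit. For the second, note that $K=2$ by \eqref{eq:theta}, and that
$b\le\alpha\gamma/2\le N\gamma/2$. When $N\gamma\le1$, Theorem~\ref{th:shift}
applies with $J=\lfloor\log_2(2/(N\gamma))\rfloor$. It gives
$\theta^\star\ge1-\log_2(72J^2)/J$, and $J\to\infty$ as $N\gamma\to0$. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}

We have determined for which constant stepsizes the sublinear rate of
\cite{NRP} passes from the average of the iterates to the last iterate, in the
dimension-free worst case. It does so up to logarithms for $\alpha\le2$, and it
fails by a power of $k$ throughout the extrapolated range
$2<\alpha<2/\gamma_N$. For the full batch method we found the exact order of the
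error. Two questions remain open. One is the exact exponent for finite $N$ and
$\alpha>2$, where Corollary~\ref{cor:batch} shows that the exponent of
Theorem~\ref{th:upper} is not always the answer. The other is the behavior of
variable stepsizes, which our lower bounds do not cover.

\end{document}
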